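\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A Short Convergence Proof for Riemannian Preconditioned LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main convergence theorem of Zhang and Pilanci says that scaled gradient descent, applied to low-rank fine-tuning of a convexified two-layer ReLU network, contracts the error by a factor $1-0.5\eta$ for every step size $\eta\le 2/3$. We give a short proof that uses only elementary linear algebra and improves the factor to $1-0.6\eta$. One identity writes the new error as a fixed contraction of the old error plus three small terms, and the triangle inequality does the rest. Like the original, the argument works for arbitrary design matrices. In that generality spectral initialization needs a further condition, which the original proof also requires but does not state. We make it explicit and show by example that it is necessary up to a constant factor.
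\end{abstract}

\section{Introduction}

Low-Rank Adaptation, or LoRA \citep{hu}, fine-tunes a frozen weight matrix $W$ by training a correction $AB^T$ whose factors have $r$ columns. \citet{zp} proposed to train these factors by scaled gradient descent (scaled GD). If $G$ is the gradient of the loss with respect to the full weight matrix, one step is
\begin{equation}\label{step}
A^+=A-\eta\, GB(B^TB)^{-1},\qquad B^+=B-\eta\, G^TA(A^TA)^{-1}.
\end{equation}
Their main convergence result, Theorem 7.4, treats a convexified two-layer ReLU network with one pair of factors for each activation pattern. It gives a linear rate that involves no condition number. This theorem is our subject. We do not discuss their infinite-width analysis of feature learning (Theorem 4.1), which is independent of it.

The existing proof follows \citet{tmc}. It expands the squared error after one step, bounds the resulting trace terms one at a time, and collects them into a polynomial in $\eta$. This takes several pages, in addition to six lemmas and several intermediate estimates imported from that paper. We avoid the expansion. The optimality condition in the definition of the error is substituted directly into the update, which produces identity \eqref{key} below. Each of its four terms is bounded by a product of norms. The coupling between different patterns enters through just one of them, so there are no cross terms to estimate. No lemma from either paper is used.

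We obtain Theorem 7.4 as printed, with a better rate. One point about its scope should be made plainly. The printed statement uses the complete list of activation patterns, and we show that its assumption then forces the data to be one-dimensional. The substance of the result therefore lies in the more general setting of the original proof, where the design matrices are arbitrary, and we work in that setting throughout. There we prove the local contraction under exactly the original hypotheses. For convergence from spectral initialization we use condition \eqref{cond} below. It is automatic in the printed setting, it is weaker than the condition needed to join the two lemmas of the original proof, and the general statement is false without it.

Section \ref{insight} explains the idea, Section \ref{theory} states the results, and Section \ref{review} discusses earlier work. The whole proof is in Appendix \ref{proof}, and the example is in Appendix \ref{example}.

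\section{Notation}

We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\sigma_r(\cdot)$ for the $r$-th largest singular value. A target $X_\star\in\mathbb R^{d\times c}$ always has rank $r$. Its compact singular value decomposition is $U\Sigma V^T$, and $\tau=\sigma_r(X_\star)$. The error of $F=(A,B)$ relative to $F_\star=(U\Sigma^{1/2},V\Sigma^{1/2})$ is measured, as in \citet{tmc} and \citet{zp}, by
\begin{equation}\label{dist}
\dist^2(F,F_\star)=\inf_{Q\in GL(r)}\big\|(AQ-U\Sigma^{1/2})\Sigma^{1/2}\big\|_F^2+\big\|(BQ^{-T}-V\Sigma^{1/2})\Sigma^{1/2}\big\|_F^2 .
\end{equation}

\section{Theoretical Insights}\label{insight}

This section is motivation only. Take $\Sigma=I$ and $G=AB^T-X_\star$, and write $A=U+a$ and $B=V+b$. To first order, step \eqref{step} reads
\[
a^+\approx a-\eta(a+Ub^TV),\qquad b^+\approx b-\eta(b+Va^TU).
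\]
This map is not a strict contraction. It fixes the directions $(a,b)=(UK,-VK^T)$, which change the factors but not their product. However, \eqref{dist} lets us choose the best factorization, and at the best one $b^TV\approx U^Ta$. Substituting this relation decouples the two equations:
\[
a^+\approx\big(I-\eta(I+UU^T)\big)a,\qquad b^+\approx\big(I-\eta(I+VV^T)\big)b.
\]
The eigenvalues are now $1-\eta$ and $1-2\eta$. Both are at most $1-\eta$ in absolute value precisely when $\eta\le2/3$, which explains the range of step sizes. The proof is this same computation with the remainders kept.

\section{Convergence Theory}\label{theory}

Given design matrices $C_1,\dots,C_P\in\mathbb R^{n\times d}$, pretrained weights $W_i$, and rank-$r$ targets $X_\star^i$, consider
\[
\min_{A^i\in\mathbb R^{d\times r},\,B^i\in\mathbb R^{c\times r}}\ \frac12\Big\|\sum_{i=1}^PC_i\big(W_i+A^i(B^i)^T\big)-Y\Big\|_F^2,
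\qquad Y=\sum_{i=1}^PC_i(W_i+X_\star^i).
\]
In the ReLU model $C_i=D_iX$, where $X$ is the data matrix and $D_1,\dots,D_P$ are the distinct activation patterns $\diag(\mathbf 1\{Xu\ge0\})$. Whether $u=0$ is admitted makes no difference below.

Let $F_t^i=(A_t^i,B_t^i)$ be the iterates of scaled GD, and put
\[
E_t^i=A_t^i(B_t^i)^T-X_\star^i,\qquad \rho_t^i=\dist(F_t^i,F_\star^i),\qquad \tau_i=\sigma_r(X_\star^i).
\]
Block $i$ takes step \eqref{step} with $G=\sum_jC_i^TC_jE_t^j$. The next three items are the hypotheses of \citet{zp}.

\begin{definition}[RIP; cf.\ \citealp{rfp}]
A matrix $C$ has the rank-$k$ restricted isometry property with constant $\delta$ if $\big|\|CM\|_F^2-\|M\|_F^2\big|\le\delta\|M\|_F^2$ whenever $M\in\mathbb R^{d\times c}$ has rank at most $k$.
\end{definition}

\begin{assumption}\label{assum}
Each $C_i$ has the rank-$2r$ RIP with a constant $\delta_i\le0.01$, and
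\[
\|C_i^TC_j\|_2\le\min\Big(\frac{\delta_i\|X_\star^i\|_F}{P\|X_\star^j\|_F},\ \frac{0.12}{7P(P+1)}\Big)\qquad\text{for }j\ne i.
\]
\end{assumption}

\begin{definition}[Extended Spectral Initialization]\label{init}
The product $A_0^i(B_0^i)^T$ is a best rank-$r$ approximation, in Frobenius norm, of $M^i=C_i^T\big(Y-\sum_jC_jW_j\big)$.
\end{definition}

\begin{theorem}\label{main}
Let Assumption \ref{assum} hold and let $0<\eta\le2/3$.
\begin{enumerate}
\item[(a)] If $\rho_t^i\le0.1\tau_i$ for all $i$, then the step at time $t$ is well defined, and
\begin{equation}\label{concl}
\|E_t^i\|_F\le1.5\rho_t^i\quad\text{for all }i,\qquad \max_i\rho_{t+1}^i\le(1-0.6\eta)\max_i\rho_t^i .
\end{equation}
\item[(b)] With the initialization of Definition \ref{init}, \eqref{concl} holds for every $t\ge0$, provided that
\begin{equation}\label{cond}
\delta_i\|X_\star^i\|_F\le0.02\,\tau_i\quad\text{for all }i.
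\end{equation}
\item[(c)] Condition \eqref{cond} is automatic if $r=1$. It is also automatic if $C_i=D_iX$ and the $D_i$ are all the activation patterns of $X$, because then $d=r=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{proof}.
\end{proof}

Parts (b) and (c) contain Theorem 7.4 of \citet{zp}, and part (a) contains their contraction result, Lemma B.3.

To compare \eqref{cond} with the original argument, let $\kappa_i$ be the condition number of $X_\star^i$. Their Lemma B.2 gives $\rho_0^i\le10\delta_i\sqrt r\kappa_i\tau_i$, while their Lemma B.3 requires $\rho_0^i\le0.1\tau_i$. The first bound supplies the second only when $\delta_i\sqrt r\kappa_i\le0.01$. This implies \eqref{cond}, since $\|X_\star^i\|_F\le\sqrt r\kappa_i\tau_i$. One must also check that every block stays within its own radius $0.1\tau_i$. That does not follow from contraction of the maximum, and our proof includes the check.

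No proof can dispense with a condition like \eqref{cond}, even when the $C_i$ come from a subset of the activation patterns.

\begin{proposition}\label{sharp}
Fix $0<\delta\le0.01$ and $0<\eta\le2/3$. For each of the two inequalities in \eqref{concl} there is an instance with two activation patterns, satisfying Assumption \ref{assum} with $\delta_1=\delta_2=\delta$, in which that inequality fails at the spectral initialization. Moreover, $\max_i\rho_1^i/\max_i\rho_0^i$ is unbounded over the instances that satisfy \eqref{cond} with $5$ in place of $0.02$.
\end{proposition}
\begin{proof}
The construction is given in Appendix \ref{example}.
\end{proof}

\section{Literature Review}\label{review}

\subsection{Scaled Gradient Descent}

The preconditioner in \eqref{step} comes from Riemannian optimization \citep{mas}. The closest earlier analysis is that of \citet{tmc}, whose matrix sensing theorem assumes an RIP constant of at most $0.02/(\sqrt r\kappa)$, the counterpart of \eqref{cond}. We owe to them the distance \eqref{dist}, the alignment condition \eqref{align}, the splitting \eqref{split}, and the device of measuring the next iterate in the current alignment. We reprove what we need. Their contraction lemma remains in use; for example, \citet{lh} quote it for the local phase of their analysis.

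The principle that alignment removes the flat directions of a factored loss is also known. \citet{cx} use the alignment condition to view unpreconditioned gradient descent as descent on a locally strongly convex function, with a rate that depends on the condition number. Our substitution is in the same spirit. What we add is the exact identity \eqref{key} for the preconditioned step, which makes the usual expansion unnecessary.

\subsection{Preconditioned LoRA}

The ReLU model rests on the convex reformulations of \citet{pe} and \citet{msp}. After \citet{zp}, the same model was analyzed by \citet{alt} for a different iteration, which updates the two factors in turn. \citet{one} prove a rate free of the condition number for preconditioned LoRA with spectral initialization in a linear model. We know of no earlier simplification of the proof of Theorem 7.4.

\section{Conclusion}

In the best factorization, a step of scaled GD is a fixed linear contraction plus a small remainder. This gives a one-step bound that tolerates any perturbation of the gradient. The convergence theorem for coupled LoRA blocks follows by treating the coupling as such a perturbation. The conditioning of the targets affects whether spectral initialization reaches the region of contraction, but not the rate inside it.

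\appendix

\section{Proof of Theorem \ref{main}}\label{proof}

\subsection{Two Lemmas for a Single Block}

We drop the block index and write $Z=AB^T$, $E=Z-X_\star$ and $\rho=\dist(F,F_\star)$. For $Q\in GL(r)$ set
\[
L=AQ\Sigma^{-1/2},\qquad R=BQ^{-T}\Sigma^{-1/2},\qquad a=(L-U)\Sigma,\qquad b=(R-V)\Sigma .
\]
Then $L\Sigma R^T=Z$, and $\rho^2$ is the infimum of the \emph{cost} $\|a\|_F^2+\|b\|_F^2$. If $Z$ has rank $r$, every solution $(L,R)$ of $L\Sigma R^T=Z$ comes from some $Q$, because two full-rank factorizations differ by an invertible matrix. Multiplying out gives
\begin{equation}\label{split}
E=aR^T+Ub^T=aV^T+Lb^T .
\end{equation}

\begin{lemma}[Initialization]\label{enter}
If $\|E\|_F\le0.08\tau$, then $\rho\le0.1\tau$.
\end{lemma}
\begin{proof}
Take $L=ZV\Sigma^{-1}=U+EV\Sigma^{-1}$, so that $a=EV$ and $\sigma_r(L)\ge0.92$. Thus $Z$ has rank $r$ and the same column space as $L$, and $Z=L\Sigma R^T$ for some $R$. By \eqref{split}, $Lb^T=E(I-VV^T)$. Hence
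\[
\rho^2\le\|EV\|_F^2+\frac{\|E(I-VV^T)\|_F^2}{0.92^2}\le\frac{\|E\|_F^2}{0.92^2}\le(0.1\tau)^2.\qedhere
\]
\end{proof}

\begin{lemma}[Contraction]\label{contract}
If $\rho\le0.1\tau$, then $A$ and $B$ have rank $r$ and $\|E\|_F\le1.5\rho$. For any matrix $N$ and any $0<\eta\le2/3$, step \eqref{step} with $G=E+N$ satisfies
\[
\dist(F^+,F_\star)\le(1-0.68\eta)\rho+1.6\eta\|N\|_F .
\]
\end{lemma}
\begin{proof}
\emph{Alignment.} For every $Q$ we have $\|L-U\|_2\le\|a\|_F/\tau$ and $\|R-V\|_2\le\|b\|_F/\tau$. For a nearly optimal $Q$ both are less than $1$, so $A$, $B$ and $Z$ have rank $r$. The cost is coercive on the closed set $\{L\Sigma R^T=Z\}$, so some $Q$ attains the infimum. Fix this $Q$. Then $\|L-U\|_2,\|R-V\|_2\le0.1$, and \eqref{split} gives
\[
\|E\|_F\le1.1\|a\|_F+\|b\|_F\le\sqrt{2.21}\,\rho\le1.5\rho .
\]
Replacing $Q$ by $Q(I+s\Sigma^{-1/2}K\Sigma^{-1/2})$ changes $(a,b)$ by $s(LK,-RK^T)+O(s^2)$. Optimality therefore gives $\langle a,LK\rangle=\langle b,RK^T\rangle$ for all $K\in\mathbb R^{r\times r}$, that is,
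\begin{equation}\label{align}
b^TR=L^Ta .
\end{equation}

\emph{The identity.} Define $a^+,b^+$ from $A^+,B^+$ using the same $Q$, and put $\tilde R=R(R^TR)^{-1}$. Since $B(B^TB)^{-1}Q\Sigma^{1/2}=\tilde R$, the step is $a^+=a-\eta(E+N)\tilde R$. By \eqref{split} and \eqref{align},
\[
E\tilde R=a+Ub^T\tilde R=a+UL^Ta+Ub^T(\tilde R-R).
\]
Therefore
\begin{equation}\label{key}
\boxed{\;a^+=\big(I-\eta(I+UU^T)\big)a-\eta\,U(L-U)^Ta-\eta\,Ub^T(\tilde R-R)-\eta\,N\tilde R.\;}
\end{equation}

\emph{The estimate.} The symmetric matrix $I-\eta(I+UU^T)$ has eigenvalues in $\{1-\eta,1-2\eta\}$, so its norm is at most $1-\eta$. The singular values $s$ of $R$ lie in $[0.9,1.1]$, and $\tilde R$ has the same singular vectors with singular values $1/s$. Hence $\|\tilde R\|_2\le10/9$ and $\|\tilde R-R\|_2=\max|1/s-s|\le0.22$. Taking norms in \eqref{key},
\[
\|a^+\|_F\le(1-0.9\eta)\|a\|_F+0.22\eta\|b\|_F+\tfrac{10}9\eta\|N\|_F .
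\]
Transposing the problem gives the same bound with $a$ and $b$ exchanged. By the triangle inequality in $\mathbb R^2$,
\[
\dist(F^+,F_\star)\le\big(\|a^+\|_F^2+\|b^+\|_F^2\big)^{1/2}\le(1-0.9\eta+0.22\eta)\rho+\tfrac{10\sqrt2}9\eta\|N\|_F ,
\]
and $10\sqrt2/9<1.6$.
\end{proof}

\subsection{Combining the Blocks}

Put $H_{ii}=C_i^TC_i-I$, and $H_{ij}=C_i^TC_j$ for $j\ne i$. The RIP applied to the rank-one matrices $ve_1^T$ gives $\|H_{ii}\|_2\le\delta_i$. Assumption \ref{assum} thus yields
\begin{equation}\label{rows}
\sum_j\|H_{ij}\|_2\le0.01+\frac{0.12}7<0.03,\qquad \sum_j\|H_{ij}\|_2\|X_\star^j\|_F\le2\delta_i\|X_\star^i\|_F .
\end{equation}

\paragraph{Part (a).}
The gradient for block $i$ is $E_t^i+N$ with $N=\sum_jH_{ij}E_t^j$. Lemma \ref{contract} shows that the step is well defined, that $\|E_t^j\|_F\le1.5\rho_t^j$ for all $j$, and hence that
\begin{equation}\label{rec}
\rho_{t+1}^i\le(1-0.68\eta)\rho_t^i+2.4\eta\sum_j\|H_{ij}\|_2\,\rho_t^j .
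\end{equation}
Since $0.68-2.4\cdot0.03>0.6$, the first bound in \eqref{rows} gives \eqref{concl}.

\paragraph{Part (b).}
By part (a) it suffices to show, by induction on $t$, that $\rho_t^i\le0.1\tau_i$ for all $i$. Under \eqref{cond} the second sum in \eqref{rows} is at most $0.04\tau_i$. We have $M^i-X_\star^i=\sum_jH_{ij}X_\star^j$, and $A_0^i(B_0^i)^T$ is at least as close to $M^i$ as $X_\star^i$ is. So
\[
\|E_0^i\|_F\le2\|M^i-X_\star^i\|_F\le0.08\tau_i,
\]
and Lemma \ref{enter} settles $t=0$. For the inductive step, insert $\rho_t^j\le0.1\tau_j\le0.1\|X_\star^j\|_F$ into \eqref{rec}:
\[
\rho_{t+1}^i\le(1-0.68\eta+2.4\cdot0.04\,\eta)\,0.1\tau_i\le0.1\tau_i .
\]

\paragraph{Part (c).}
If $r=1$, then $\|X_\star^i\|_F=\tau_i$, and \eqref{cond} follows from $\delta_i\le0.01$. Now let the list of patterns be complete. Since $r\le d$, it suffices to rule out $d\ge2$.

Choose $u$ orthogonal to no nonzero row of $X$. The patterns $D_i,D_j$ of $u,-u$ select complementary sets of nonzero rows, so $C_i+C_j=X$. If $d\ge2$, choose $v\ne0$ orthogonal to some nonzero row. The patterns of $v$ and $-v$ both select that row, and they are distinct because the RIP forces $Xv\ne0$. So one of them, $D_k$, differs from both $D_i$ and $D_j$. Then
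\[
I+H_{kk}=X^TD_kX=C_k^T(C_i+C_j)=H_{ki}+H_{kj},
\]
which contradicts the first bound in \eqref{rows}. \qed

\section{Proof of Proposition \ref{sharp}}\label{example}

Let $d=c=3$, $r=P=2$ and $\mu=\delta/4$. The data matrix has the row $(0,\sqrt\mu,0)$ and the eight rows $\frac12(\pm1,\pm\sqrt{1-\mu},\pm\sqrt{1+\delta})$. Take the patterns of $u=e_1$ and $u=-e_1$. Then
\[
C_1^TC_1=C_2^TC_2=\diag(1,1,1+\delta),\qquad C_1^TC_2=\diag(0,\mu,0).
\]
Let $X_\star^1=\diag(1,s,0)$ with $0<s<1$, and $X_\star^2=\diag(1,-1,0)$. Their Frobenius norms are within a factor $\sqrt2$ of each other, and $\mu\le0.0025<0.12/42$. So Assumption \ref{assum} holds. Writing $Z_t^i=A_t^i(B_t^i)^T$, spectral initialization gives
\[
Z_0^1=\diag(1,s-\mu,0),\qquad Z_0^2=\diag(1,-1+\mu s,0).
\]

\paragraph{The first inequality.}
Take $s=\mu/8$. The factorization $L=[e_1,\sqrt7e_2]$, $R=[e_1,-\sqrt7e_2]$ of $Z_0^1$ has cost $s^2(\sqrt7-1)^2+s^2(\sqrt7+1)^2=16s^2$. Thus $1.5\rho_0^1\le6s$, whereas $\|E_0^1\|_F=8s$.

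\paragraph{The second inequality.}
Take $s=\mu+x$ and let $x\downarrow0$. Then $\delta\|X_\star^1\|_F/\tau_1\to4\sqrt{1+\mu^2}<5$, and $\delta\|X_\star^2\|_F/\tau_2=\sqrt2\,\delta<5$. Both initial errors stay bounded, since $Z_0^1$ and $Z_0^2$ have diagonal factorizations $L\Sigma R^T$ in which the entries of $L$ and $R$ are at most $1$ in absolute value.

The gradient for the first block is $\diag(0,-g,0)$ with $g=\mu-\mu^2s\ge\mu/2$. Step \eqref{step} commutes with $(A,B)\mapsto(AQ,BQ^{-T})$, so we may compute it from $A=B=[e_1,\sqrt x\,e_2]$. This gives
\[
Z_1^1=\diag\big(1,(x+\eta g)^2/x,0\big),
\]
whose norm tends to infinity. Since $\tau_1=s\ge\mu$, a bound on the cost would bound $L$ and $R$, and hence $L\Sigma R^T$. Therefore $\rho_1^1\to\infty$. \qed

\end{document}
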